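# The Exact Constant in Entropic Generalization Bounds for Vector-Valued Bayesian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Meir and Zhang (2003) showed that a mixture of bounded real-valued hypotheses, whose weights have relative entropy at most $A$ from a prior, has a generalization gap of order $\sqrt{A/n}$ under every Lipschitz loss. Bayesian procedures often average vectors, such as class scores or predictive distributions. We ask for which normed spaces the bound survives, and with what constant. We prove that the worst-case asymptotic gap is exactly $d\sqrt{2A/n}$, where $d$ is the Banach–Mazur distance from the space to a Hilbert space. The bound therefore characterizes Hilbert spaces up to isomorphism. The formula extends to every bounded symmetric set of predictions, and within a factor $\sqrt2$ to every bounded set. For decision rules based on posterior expected costs, the relevant quantity is a factorization norm determined by the cost matrix. Finally, in spaces of type 2 the bound can be restored at the price of a factor $\sqrt{\log n}$, which is in general necessary.

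## 1. Introduction and Motivation

A Bayesian predictor averages many hypotheses, and the average may be far more expressive than any one of them. Its tendency to overfit is nevertheless controlled by the relative entropy of the posterior from the prior. Meir and Zhang (2003) established this for real-valued hypotheses, extending the analysis of randomized predictors by McAllester (2003). A central feature of their bound is that no dimension appears in it.

Let $S=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample, let $\nu$ be a prior on hypotheses $h_j$, and let $f_q=\sum_jq_jh_j$ be the mixture with weights $\mathbf q$. Write $L(f)=\mathbf E\,\ell(Y,f(X))$ for the true loss, $\hat L(f)$ for the empirical loss, and $D(\mathbf q\|\nu)=\sum_jq_j\log(q_j/\nu_j)$. If $|h_j|\le1$ and $\ell(y,\cdot)$ is 1-Lipschitz, then symmetrization together with Theorem 7 and Lemma 11 of Meir and Zhang gives

$$\mathbf E_S\sup_{D(\mathbf q\|\nu)\le A}\{L(f_q)-\hat L(f_q)\}\le2\sqrt{2A/n}.\tag{1}$$

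Both assumptions make sense when the predictions lie in a normed space $B$, and their decision theoretic framework allows a general action space. It is thus natural to ask what (1) requires of $B$.

The main contribution of this paper is an exact answer. For hypotheses in the unit ball of $B$ and 1-Lipschitz losses, we prove that

$$\sup_{\text{problems}}\ \lim_{n\to\infty}\sqrt{\frac n{2A}}\ \mathbf E_S\sup_{D(\mathbf q\|\nu)\le A}\{L(f_q)-\hat L(f_q)\}=d(B),$$

where $d(B)\in[1,\infty]$ is the Banach–Mazur distance from $B$ to an inner product space. The upper bound comes from replacing the norm by a Euclidean one. The substance of the result is that this apparently crude step loses nothing, for any norm.

Section 2 describes the framework and earlier work. Section 3 introduces the geometric constant and proves the upper bound. The lower bound occupies Sections 4 and 5, which first express the constant through Walsh expansions and then turn such an expansion into a learning problem. Section 6 states the main theorem, its consequences and the finite-sample results. Section 7 concludes, and the appendices contain the finite-sample proofs.

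Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\sigma_i$ are independent uniform signs. The letters $c$ and $C$ denote positive universal constants. Measurability is assumed throughout; the lower bounds use only finite probability spaces.

## 2. A Decision Theoretic Framework for Vector-Valued Mixtures

Let $(B,\|\cdot\|)$ be a nonzero real normed space, and let $\mathcal V\subset B$ be a nonempty bounded set of permitted predictions. A *problem* $P$ over $\mathcal V$ consists of

- a distribution of $(X,Y)$;
- a finite set, of arbitrary size, of hypotheses $h_j:\mathcal X\to\mathcal V$, with a prior $\nu_j>0$;
- a loss such that $\ell(y,\cdot)$ is 1-Lipschitz on $B$ and $\ell(y,0)$ is bounded.

For $A>0$ set

$$\Omega_A=\{\mathbf q:D(\mathbf q\|\nu)\le A\},\qquad G_n(P,A)=\mathbf E_S\sup_{\mathbf q\in\Omega_A}\{L(f_q)-\hat L(f_q)\}.$$

Subtracting $\ell(y,0)$ from the loss does not change $G_n$. It suffices to specify a loss on a subset of $B$, since a real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension.

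**Definition 1** *The mixture constant of $\mathcal V$ is*

$$c_A(\mathcal V)=\sup_P\ \lim_{n\to\infty}\sqrt{n/(2A)}\;G_n(P,A).$$

The limit exists by Lemma 3 below.

Vector-valued hypotheses arise even when the final decision is a single label. Suppose that action $a$ costs $\Lambda_{ay}$ on outcome $y$, and that model $j$ predicts the distribution $\mu_j(\cdot|x)$. The Bayes action is generally not a mixture of the actions recommended by the models, and Meir and Zhang ask in their conclusion for bounds on such procedures. That action does, however, select the smallest coordinate of the mixture of the vectors $h_j(x)=\Lambda\mu_j(\cdot|x)$. We return to this in Section 6.2.

Several lines of work are relevant. Kakade et al. (2008) treated scalar predictors under general strongly convex constraints. Maurer (2016) extended the contraction argument of Meir and Zhang to Hilbert-valued predictors, which gives (1) with a factor of order $\sqrt K$ for $B=\ell_\infty^K$. For losses that are Lipschitz in the maximum norm, Foster and Rakhlin (2019) proved a contraction inequality for general classes, and Lei et al. (2019) obtained logarithmic dependence on $K$ for kernel classes. Both results contain logarithms of $n$. On the geometric side, Zhang and Zhao (2026) showed that Talagrand's chaining functional is unstable under convex hulls in $L^p$, and mention a related Hilbert-rigidity question of Talagrand. Our question concerns the generalization gap itself, and asks for its exact constant under an arbitrary norm.

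The classical model for our result is the theorem of Kwapień (1972), which characterizes Hilbert spaces through vector-valued orthogonal series. The usual route through type and cotype multiplies two constants. An exact formula requires a lossless argument with functions of prescribed range, which we give in Section 4.

## 3. Prediction Sets and Euclidean Norms

Call $|\cdot|$ a *Euclidean majorant* for $\mathcal V$ if it is an inner product norm on the span of $\mathcal V$ and $\|u\|\le|u|$ on that span.

**Definition 2** *Let $\gamma(\mathcal V)=\inf\sup_{v\in\mathcal V}|v|$, where the infimum is over all Euclidean majorants and $\inf\emptyset=\infty$.*

If $\mathcal V$ is the unit ball of $B$, then $\gamma(\mathcal V)=d(B)$. The next lemma combines known arguments.

**Lemma 3** *The limit in Definition 1 exists. For all $P$, $n$ and $A$,*

$$G_n(P,A)\le\sqrt{2\pi}\,\gamma(\mathcal V)\sqrt{2A/n},\qquad c_A(\mathcal V)\le\min\Big\{\gamma(\mathcal V),\ \frac{\gamma(\mathcal V-\mathcal V)}{\sqrt2}\Big\}.$$

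**Proof** Let $\xi_j$ be centered Gaussian variables with variances at most $s^2$. Entropy duality and Jensen's inequality give

$$\mathbf E\sup_{\mathbf q\in\Omega_A}\sum_jq_j\xi_j\le\inf_{\lambda>0}\frac1\lambda\Big(A+\log\sum_j\nu_j\mathbf Ee^{\lambda\xi_j}\Big)\le s\sqrt{2A}.\tag{2}$$

Take a Euclidean majorant with $|v|\le\kappa$ on $\mathcal V$. Maurer (2016) proved that if $\psi_i(\theta)-\psi_i(\theta')\le|u_i(\theta)-u_i(\theta')|$ for all $i,\theta,\theta'$, then

$$\mathbf E\sup_\theta\sum_i\sigma_i\psi_i(\theta)\le\sqrt{\pi/2}\;\mathbf E\sup_\theta\sum_i\langle g_i,u_i(\theta)\rangle,$$

where the $g_i$ are independent standard Gaussian vectors. Symmetrize, apply this inequality conditionally on $S$, and use (2) with $\xi_j=\sum_i\langle g_i,h_j(X_i)\rangle$ and $s=\kappa\sqrt n$. This proves the first bound.

For a fixed problem, the losses are bounded and uniformly Lipschitz in the finite-dimensional parameter $\mathbf q$. Hence $\sqrt n(L-\hat L)(f_q)$ converges weakly, in the supremum norm, to a centered Gaussian process $\mathbb G(\mathbf q)$ (van der Vaart, 1998, Example 19.7). The suprema are tight, and have bounded variances by the Efron–Stein inequality. They are therefore bounded in $L_2$, and $\sqrt n\,G_n\to\mathbf E\sup_{\Omega_A}\mathbb G$.

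Now let $\xi_j$ have covariances $\mathbf E\langle h_j(X),h_k(X)\rangle$. Then

$$\mathbf E\big(\mathbb G(\mathbf q)-\mathbb G(\mathbf q')\big)^2\le\mathbf E|f_q(X)-f_{q'}(X)|^2=\mathbf E\Big(\sum_j(q_j-q_j')\xi_j\Big)^2.$$

The Sudakov–Fernique inequality and (2) give $c_A(\mathcal V)\le\kappa$.

Finally, suppose that a majorant for $\mathcal V-\mathcal V$ is bounded by $\kappa$ on that set. Construct the $\xi_j$ from $h_j-h_1$. Their pairwise $L_2$ distances are at most $\kappa$, so by Jung's theorem they all lie within $\kappa/\sqrt2$ of a point in their convex hull. Subtracting this point does not change the expected supremum, and (2) applies again. □

### 3.1 A Dual Description

The following is a form of the classical criterion for factorization through a Hilbert space (Lindenstrauss and Pełczyński, 1968; Pisier, 1986, Chapter 2). We use the elementary fact that two families of the same length with equal sums $\sum_kw_k\otimes w_k$ differ by an orthogonal matrix acting on the index $k$.

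**Lemma 4** *If $0<\kappa<\gamma(\mathcal V)$, there are $v_1,\dots,v_r\in\mathcal V$, a probability vector $(p_a)$ and an orthogonal $r\times r$ matrix $O$ such that*

$$\sum_k\Big\|\sum_aO_{ka}\sqrt{p_a}\,v_a\Big\|^2\ge\kappa^2.$$

**Proof** Some finite $\mathcal V'\subset\mathcal V$ has no Euclidean majorant bounded by $\kappa$ on $\mathcal V'$. Otherwise, a pointwise limit of such majorants, along an ultrafilter refining the inclusion order on finite subsets, would give $\gamma(\mathcal V)\le\kappa$.

In the symmetric tensors over the span of $\mathcal V'$, consider

$$K_1=\operatorname{conv}\{v\otimes v:v\in\mathcal V'\},\qquad K_2=\Big\{\sum_kw_k\otimes w_k:\sum_k\|w_k\|^2\ge\kappa^2\Big\}.$$

The set $K_1$ is compact and convex. The set $K_2$ is closed and convex, since it equals $[\kappa^2,\infty)\cdot\operatorname{conv}\{w\otimes w:\|w\|=1\}$ and this hull is compact and omits zero.

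If the sets were disjoint, a quadratic form $Q$ would satisfy $\max_{K_1}Q<\inf_{K_2}Q$. Put $m=\min_{\|w\|=1}Q(w)$. The infimum is finite, so $m\ge0$, and then $0\le Q(v)<\kappa^2m$ on $\mathcal V'$. Thus $\sqrt{Q/m}$ would be a majorant of the excluded kind. The sets therefore meet. Padding the two resulting families with zeros gives the claim. □

## 4. Walsh Expansions with a Prescribed Range

A function $F:\{-1,1\}^t\to B$ has a Walsh expansion $F(\omega)=\sum_{I\subset[t]}\hat F(I)\prod_{l\in I}\omega_l$. Its *spectrum* is $\{I:\hat F(I)\ne0\}$. Define

$$W(F)^2=\sum_{I\ne\emptyset}\|\hat F(I)\|^2.$$

If $F$ takes values in $\mathcal V$, Parseval's identity gives $W(F)\le\gamma(\mathcal V)$. In this section we assume that $\mathcal V=-\mathcal V$ and show that this bound is sharp.

**Definition 5** *A family $\mathbf w=(w_1,\dots,w_N)$ in $B$ is admissible if there are $\{-1,1\}$-valued functions $\phi_1,\dots,\phi_N$ on a common cube, with pairwise disjoint spectra, such that $F=\sum_k\phi_kw_k$ takes values in $\mathcal V$.*

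For such a family, $\sum_I\|\hat F(I)\|^2=\sum_k\|w_k\|^2$. Multiplying $F$ by a new sign variable therefore gives a $\mathcal V$-valued function with $W^2=\sum_k\|w_k\|^2$.

**Lemma 6** *The following moves preserve admissibility:*

*(a) permuting the vectors, changing their signs, and inserting or deleting zeros;*

*(b) replacing $w_1,w_2$ by the six vectors*

$$\frac{w_1+w_2}2,\quad\frac{w_1-w_2}2,\quad\frac{w_1}2,\quad\frac{w_1}2,\quad\frac{w_2}2,\quad\frac{w_2}2,$$

*while leaving $w_3,\dots,w_N$ unchanged.*

**Proof** To insert a zero, use a new variable as its function. The other parts of (a) are immediate. For (b), take a second copy $\omega'$ of the variables and a new sign $\beta$, and set

$$F'=\frac{1+\beta}2F(\omega)\phi_2(\omega')+\frac{1-\beta}2\phi_1(\omega)F(\omega').$$

This function takes values in $\mathcal V$ by symmetry. Writing $\phi_{kl}=\phi_k(\omega)\phi_l(\omega')$, we have

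$$\begin{aligned}F'={}&\phi_{12}\frac{w_1+w_2}2+\beta\phi_{12}\frac{w_1-w_2}2+\phi_{11}\frac{w_1}2-\beta\phi_{11}\frac{w_1}2+\phi_{22}\frac{w_2}2+\beta\phi_{22}\frac{w_2}2\\&+\sum_{k\ge3}\Big(\frac{1+\beta}2\phi_{k2}+\frac{1-\beta}2\phi_{1k}\Big)w_k.\end{aligned}$$

Each vector of the new family is multiplied by a $\{-1,1\}$-valued function. The functions $\phi_{kl}$ and $\beta\phi_{kl}$ have pairwise disjoint spectra, and none occurs in two of these multipliers. □

We next show that these moves can imitate any rotation. For even $N$, let $H$ be the block diagonal matrix with $N/2$ blocks $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$.

**Lemma 7** *For even $N\ge6$, the group $\mathcal G_N$ generated by $H$ and the signed permutation matrices is dense in the orthogonal group.*

**Proof** Conjugating the transposition of coordinates 1 and 3 by $H$ gives the reflection with unit normal $(e_1+e_2-e_3-e_4)/2$. The group thus also contains the reflection with normal $(e_1+e_2-e_3-e_5)/2$. These normals have inner product $3/4$, so the product of the reflections is a rotation through an angle $\theta$ with $2\cos\theta=1/4$. This number is not an algebraic integer, so the rotation has infinite order.

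The closure of $\mathcal G_N$ is therefore an infinite compact Lie group. Its Lie algebra contains a skew-symmetric matrix $J$ with some $J_{kl}\ne0$. With $D_\sigma=\operatorname{diag}(\sigma)$, it also contains

$$\mathbf E_\sigma\,\sigma_k\sigma_lD_\sigma JD_\sigma=J_{kl}(e_ke_l^\top-e_le_k^\top).$$

Conjugating by permutations shows that it contains all skew-symmetric matrices. Since $\mathcal G_N$ also contains a reflection, the claim follows. □

**Lemma 8** *If $\mathcal V=-\mathcal V$, the supremum of $W(F)$ over all $t$ and all $F:\{-1,1\}^t\to\mathcal V$ equals $\gamma(\mathcal V)$.*

**Proof** For any finite family $\mathbf w$, let $U(\mathbf w)$ be the supremum of $\sum_k\|w_k'\|^2$ over the families $\mathbf w'$ reachable from it by finitely many moves. The moves stay in the span of $\mathbf w$ and preserve the sum of squares in any Euclidean norm on that span. Hence $U(\mathbf w)<\infty$.

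By its definition, $U$ is homogeneous of degree two, invariant under (a), nonincreasing under (b), and superadditive under concatenation of families. Let $\mathbf w$ have even length $N\ge6$. Applying (b) to each consecutive pair produces, up to order, the concatenation of $H\mathbf w/\sqrt2$, $\mathbf w/2$ and $\mathbf w/2$. Therefore

$$U(\mathbf w)\ge\tfrac12U(H\mathbf w)+\tfrac12U(\mathbf w).$$

Since $U$ is finite and $H^2$ is the identity, $U(H\mathbf w)=U(\mathbf w)$. Thus $U$ is invariant under $\mathcal G_N$, and

$$U(\mathbf w)\ge\sum_k\|(O\mathbf w)_k\|^2\tag{3}$$

for all $O\in\mathcal G_N$. The right side is continuous in $O$, so by Lemma 7 the inequality holds for every orthogonal $O$.

Fix $0<\kappa<\gamma(\mathcal V)$ and take $v_a,p_a,O$ from Lemma 4. For large $N=2^t$, choose nonnegative integers $N_a$ with sum $N$ and $N_a/N\to p_a$. Let $F_0$ take the value $v_a$ on the $a$-th part of a partition of the cube into parts of sizes $N_a$. Its $N$ Walsh coefficients form an admissible family $\mathbf w$, and Parseval's identity gives

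$$\sum_kw_k\otimes w_k=\sum_a(N_a/N)\,v_a\otimes v_a.$$

The vectors $\sum_aO_{ka}\sqrt{N_a/N}\,v_a$, padded with zeros, have the same tensor sum, so they are an orthogonal image of $\mathbf w$. By (3), $\liminf_{N\to\infty}U(\mathbf w)\ge\kappa^2$. Every family reachable from $\mathbf w$ is admissible by Lemma 6, and hence $\sup_FW(F)\ge\kappa$. □

## 5. Learning Problems Defined by Walsh Expansions

We now make each Walsh coefficient contribute its full norm to the generalization gap. The construction assigns a different scale to each coefficient. Once the scales are far apart, a single Lipschitz function can have slope almost one in all the corresponding directions. No symmetry of $\mathcal V$ is needed here.

**Theorem 9** *For every $F:\{-1,1\}^t\to\mathcal V$ and every $A>0$, we have $c_A(\mathcal V)\ge W(F)$.*

**Proof** Assume $W=W(F)>0$. Let $\mathcal I$ consist of the nonempty sets in the spectrum of $F$, and put $a_I=\|\hat F(I)\|$. Fix $\eta\in(0,1/2)$. Rounding toward zero on a sufficiently fine and wide finite grid gives a function $\zeta:\mathbb R\to\Gamma$, with $\Gamma$ finite and $0\in\Gamma$, such that

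$$\mathbf E\zeta(g)^2<1,\qquad\mathbf E\,g\zeta(g)\ge1-\eta\qquad(g\sim N(0,1)).\tag{4}$$

*The scales.* For an integer $M\ge2$ set

$$M_l=M^{2^{l-1}},\qquad\mathcal X_I=\prod_{l\in I}[M_l],\qquad m_I=|\mathcal X_I|.$$

The $m_I$ are distinct powers of $M$, whose order does not depend on $M$. For $z\in\Gamma^{\mathcal I}$ define

$$u(z)=\sum_{I\in\mathcal I}\frac{a_Iz_I}{\sqrt{m_I}}\hat F(I),\qquad\varphi(z)=\sum_{I\in\mathcal I}\frac{a_I^2z_I}{\sqrt{m_I}}.$$

Given $z\ne z'$, let $I$ have the smallest $m_I$ among the sets at which they differ. As $M\to\infty$, both $\|u(z)-u(z')\|$ and $|\varphi(z)-\varphi(z')|$ equal

$$a_I^2m_I^{-1/2}|z_I-z_I'|\,\big(1+O(M^{-1/2})\big).$$

There are finitely many pairs, so we may fix $M$ such that

$$(1-\eta)|\varphi(z)-\varphi(z')|\le\|u(z)-u(z')\|\qquad\text{for all }z,z'.\tag{5}$$

*The problem.* Let $R$ be a large integer, $\tau=(1-\eta)\sqrt{2A}/W$ and $\epsilon=\tau/\sqrt R$. By (5) there is a 1-Lipschitz function $\Phi:B\to\mathbb R$ with

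$$\Phi\big(\hat F(\emptyset)+\epsilon u(z)\big)=(1-\eta)\epsilon\varphi(z)\qquad(z\in\Gamma^{\mathcal I}).$$

Let $X$ be uniform on $[R]\times\prod_{l\le t}[M_l]$, with points written $x=(x_0,x_1,\dots,x_t)$. Let $Y$ be an independent uniform sign, and take $\ell(y,u)=-y\Phi(u)$. Every predictor then has true loss zero.

Index the hypotheses by arrays of signs $\omega=(\omega_{r,l,b})$, where $r\in[R]$, $l\in[t]$ and $b\in[M_l]$. Use the uniform prior and set

$$h_\omega(x)=F(\omega_{x_0,1,x_1},\dots,\omega_{x_0,t,x_t})\in\mathcal V.$$

For $I\in\mathcal I$ and $b\in\mathcal X_I$, put $\chi_{r,I,b}(\omega)=\prod_{l\in I}\omega_{r,l,b_l}$. These functions are centered and orthonormal under $\nu$. With $x_I=(x_l)_{l\in I}$,

$$h_\omega(x)=\hat F(\emptyset)+\sum_{I\in\mathcal I}\chi_{x_0,I,x_I}(\omega)\hat F(I).$$

*The posteriors.* Write $\operatorname{av}_I$ for the average over $(r,b)\in[R]\times\mathcal X_I$. Let $\mathcal Z$ be the set of $\Gamma$-valued arrays $\mathbf z=(z_{r,I,b})$ with $\operatorname{av}_Iz_{r,I,b}^2\le1$ for every $I$. For $\mathbf z\in\mathcal Z$ define

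$$\psi_r=\epsilon\sum_{I\in\mathcal I}\sum_{b\in\mathcal X_I}\frac{a_Iz_{r,I,b}}{\sqrt{m_I}}\chi_{r,I,b},\qquad q_\omega=\nu_\omega\prod_{r=1}^R\big(1+\psi_r(\omega)\big).$$

For large $R$ we have $|\psi_r|\le\eta$, uniformly in $\mathbf z$. The $\psi_r$ are centered and depend on disjoint sets of variables, so $\mathbf q$ is a probability distribution. For $|s|\le\eta$ we have $(1+s)\log(1+s)\le s+s^2/(2(1-\eta))$, and hence

$$D(\mathbf q\|\nu)\le\frac{\sum_r\mathbf E_\nu\psi_r^2}{2(1-\eta)}=\frac{\tau^2}{2(1-\eta)}\sum_Ia_I^2\operatorname{av}_Iz_{r,I,b}^2\le A.$$

Orthonormality also gives the exact identity

$$f_q(x)=\hat F(\emptyset)+\epsilon\,u\big((z_{x_0,I,x_I})_{I\in\mathcal I}\big).$$

Thus $f_q$ takes values only at points where $\Phi$ was prescribed.

*The gap.* Define

$$g^{(n)}_{r,I,b}=\sqrt{\frac{Rm_I}n}\sum_{i=1}^nY_i\,\mathbf 1\{X_{i,0}=r,\ X_{i,I}=b\}.$$

Substituting the values of $\Phi$, we obtain

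$$\sqrt n\,\{L(f_q)-\hat L(f_q)\}=(1-\eta)\tau\sum_Ia_I^2\operatorname{av}_I\big(z_{r,I,b}\,g^{(n)}_{r,I,b}\big).$$

Let $\Theta(\mathbf g^{(n)})$ be the maximum of the last sum over $\mathbf z\in\mathcal Z$. The function $\Theta$ is continuous, and it is nonnegative because $0\in\mathcal Z$. As $n\to\infty$, the array $\mathbf g^{(n)}$ converges in distribution to a Gaussian array $\mathbf g$. For each fixed $I$, its entries are independent standard normal variables. Fatou's lemma gives

$$\lim_{n\to\infty}\sqrt n\,G_n(P,A)\ge(1-\eta)\tau\,\mathbf E\Theta(\mathbf g).$$

Choose $z_{r,I,b}=\zeta(g_{r,I,b})$, and apply (4) and the law of large numbers separately for each $I$. With probability tending to one as $R\to\infty$, this array belongs to $\mathcal Z$ and shows that $\Theta(\mathbf g)\ge(1-2\eta)W^2$. Consequently,

$$c_A(\mathcal V)\ge(1-\eta)^2(1-2\eta)W.$$

Letting $\eta\to0$ completes the proof. □

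Since the true loss vanishes identically in these problems, the supremum in $G_n$ is attained by empirical risk minimization over $\Omega_A$. The lower bound therefore applies to the gap of that algorithm.

## 6. Sharp Constants and Data-dependent Bounds

We can now state the main result.

**Theorem 10** *Let $\mathcal V$ be a nonempty bounded subset of a normed space, and let $A>0$. If $\mathcal V=-\mathcal V$, then*

$$c_A(\mathcal V)=\gamma(\mathcal V).$$

*For general $\mathcal V$,*

$$\tfrac12\gamma(\mathcal V-\mathcal V)\le c_A(\mathcal V)\le\tfrac1{\sqrt2}\gamma(\mathcal V-\mathcal V).$$

*Infinite values are allowed in both statements.*

**Proof** The upper bounds are in Lemma 3. In the symmetric case, the lower bound follows from Lemma 8 and Theorem 9.

In general, write a function with values in $\mathcal V-\mathcal V$ as $F=F_1-F_2$, where $F_1$ and $F_2$ take values in $\mathcal V$. With a new sign $\beta$, the function $F'=(F_1+F_2)/2+\beta F/2$ takes values in $\mathcal V$ and satisfies $W(F')\ge W(F)/2$. Apply Lemma 8 to $\mathcal V-\mathcal V$ and Theorem 9 to $F'$. □

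### 6.1 Norm-Bounded Hypotheses

Taking $\mathcal V$ to be the unit ball in Theorem 10 and Lemma 3 answers the question of Section 1.

**Corollary 11** *Fix $A>0$ and a Banach space $B$. There is a finite $\kappa$ such that $G_n(P,A)\le\kappa\sqrt{2A/n}$ for all $n$ and all problems over the unit ball if and only if $B$ is isomorphic to a Hilbert space. The least such $\kappa$ lies between $d(B)$ and $\sqrt{2\pi}\,d(B)$.*

The mixture constant equals its scalar value 1 exactly when the norm comes from an inner product. For $B=\ell_p^K$, the classical value of $d(B)$ shows that the constant is $K^{|1/2-1/p|}$. In particular, any bound for $\ell_\infty^K$ that decays exactly as $n^{-1/2}$ must carry the factor $\sqrt K$.

### 6.2 Bayes Rules That Are Not Mixtures

Return to the cost matrix $\Lambda$ of Section 2, with finitely many outcomes and $K$ actions. The vectors of expected costs lie in the convex hull $\mathcal V_\Lambda\subset\ell_\infty^K$ of its columns. The usual margin losses for the Bayes action are Lipschitz functions of this vector in the maximum norm.

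Recall that the factorization norm $\gamma_2(M)$ of a matrix is the minimum of $\max_a|r_a|\max_y|s_y|$ over Euclidean representations $M_{ay}=\langle r_a,s_y\rangle$.

**Corollary 12** *Let $\Lambda'$ be the matrix whose columns are all pairwise differences of columns of $\Lambda$. Then*

$$\tfrac12\gamma_2(\Lambda')\le c_A(\mathcal V_\Lambda)\le\tfrac1{\sqrt2}\gamma_2(\Lambda').$$

**Proof** The set $\mathcal V_\Lambda-\mathcal V_\Lambda$ is the convex hull of the columns of $\Lambda'$. Under a Euclidean majorant, the coordinate functionals are represented by vectors $r_a$ of length at most one, which gives a factorization. Conversely, a factorization with $|r_a|\le1$ gives the majorant $u\mapsto\min\{|s|:\langle r_a,s\rangle=u_a\text{ for all }a\}$. Hence $\gamma(\mathcal V_\Lambda-\mathcal V_\Lambda)=\gamma_2(\Lambda')$, and Theorem 10 applies. □

For zero-one costs, $\gamma_2(\Lambda')\le\sqrt2$, so the constant is at most 1 for any number of classes.

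For $K\ge2$ ordered outcomes and $\Lambda_{ay}=\mathbf 1\{y\le a\}$, the mixture is the posterior predictive distribution function, from which medians and quantiles are computed. This triangular matrix has $\gamma_2(\Lambda)=\Theta(\log K)$ (Matoušek et al., 2020). The matrix $\Lambda'$ contains a triangular matrix of order $K-1$ and satisfies $\gamma_2(\Lambda')\le2\gamma_2(\Lambda)$. The mixture constant is therefore of order $\log K$.

### 6.3 Finite Samples

A large mixture constant may become visible only at very large sample sizes. Say that $B$ has type 2 with constant $T\ge1$ if $\mathbf E\|\sum_i\sigma_iv_i\|^2\le T^2\sum_i\|v_i\|^2$ for all finite families.

**Theorem 13** *If $B$ has type 2 with constant $T$ and $1\le A\le n$, then every problem over its unit ball satisfies*

$$G_n(P,A)\le CT\sqrt{\frac An\log\frac{en}A}.$$

Dudley's entropy integral would put the logarithm outside the square root. The proof in Appendix A saves a factor by sharing the budget $A$ among the scales.

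**Corollary 14** *For such a problem, assume $\ell(y,0)=0$. With probability at least $1-\delta$, every $\mathbf q$ satisfies*

$$L(f_q)\le\hat L(f_q)+C\min\big\{d(B),\,T\sqrt{\log(en)}\big\}\sqrt{\frac{D(\mathbf q\|\nu)+1}n}+\sqrt{\frac{2\log(1/\delta)}n}.$$

**Proof** The losses lie in $[-1,1]$. For each integer $A\ge1$, McDiarmid's inequality bounds the supremum over $\Omega_A$ by $G_n(P,A)+\sqrt{2\log(2^A/\delta)/n}$, except with probability $2^{-A}\delta$. Take a union bound, choose $A=\lfloor D(\mathbf q\|\nu)\rfloor+1$, and apply Lemma 3 and Theorem 13. When $A>n$, use the trivial bound 2. □

The factor $\sqrt{\log n}$ is necessary for the maximum norm.

**Theorem 15** *Let $K\ge2$, $A\ge1$, $n\ge A\log^2(2K)$ and $\lambda=\log(en/A)$. For problems over the unit ball of $\ell_\infty^K$,*

$$c\sqrt{\frac An\,\lambda\log\Big(1+\frac K\lambda\Big)}\le\sup_PG_n(P,A)\le C\sqrt{\frac An\min\{K,\lambda\log(2K)\}}.$$

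The proof is in Appendix B. The two sides agree up to constants when $K\le\lambda$ or $K\ge\lambda^2$. In between, their ratio is $O(\sqrt{\log(2\lambda)})$.

## 7. Conclusion

For symmetric prediction sets, the worst-case asymptotic gap of entropy-constrained mixtures is determined exactly by the best Euclidean majorant of the norm. The dimension independence of (1) thus extends to a Banach space of predictions precisely when that space is isomorphic to a Hilbert space.

Some questions remain. For sets without symmetry, Theorem 10 leaves a factor $\sqrt2$, and Theorem 15 leaves a gap for $\lambda<K<\lambda^2$. Moreover, our lower bounds range over all Lipschitz losses and use functions with many separated scales. They do not determine the constant for convex losses or for any single prescribed loss.

## Appendix A. Proof of Theorem 13

Fix the sample and set

$$\Delta(\mathbf q,\mathbf q')^2=\frac1n\sum_i\|f_q(X_i)-f_{q'}(X_i)\|^2,\qquad Z(\mathbf q)=\frac1n\sum_i\sigma_i\ell(Y_i,f_q(X_i)).$$

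Then $\Delta\le2$ and $|Z(\mathbf q)-Z(\mathbf q')|\le\Delta(\mathbf q,\mathbf q')$. By Hoeffding's inequality,

$$\mathbf P_\sigma\big\{Z(\mathbf q)-Z(\mathbf q')>\Delta(\mathbf q,\mathbf q')\sqrt{2u/n}\big\}\le e^{-u}.\tag{6}$$

We first combine Maurey's sampling method (Pisier, 1981) with Fano's inequality. Scalar covering bounds under entropy constraints appear in Zhang (2002).

**Lemma 16** *For any distribution $\rho$ on the hypotheses, $a>0$ and $0<\epsilon\le1$, the set $\{\mathbf q:D(\mathbf q\|\rho)\le a\}$ has an $\epsilon$-net for $\Delta$ with at most $\exp(520T^2a/\epsilon^2)$ points.*

**Proof** Take $N\ge2$ points of the set at pairwise distances greater than $\epsilon$. Select one uniformly and draw $m=\lceil256T^2/\epsilon^2\rceil$ independent indices from it. By symmetrization and the type inequality, their empirical distribution has mean squared distance at most $4T^2/m$ from the selected point. The nearest-point rule therefore errs with probability at most $1/16$.

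Fano's inequality shows that the mutual information between the selection and the indices is at least $\frac{15}{16}\log N-0.24\ge\frac12\log N$. Comparison with $\rho^{\otimes m}$ shows that it is at most $ma$. Thus $\log N\le520T^2a/\epsilon^2$, and a maximal separated set is the required net. □

The rest of the argument adapts the idea of Talagrand's ellipsoid theorem (Talagrand, 2021; see also van Handel, 2018) to relative entropy. We use the inequality of Csiszár (1975): if $\rho$ minimizes $D(\cdot\|\nu)$ over a closed convex set containing $\rho'$, then

$$D(\rho'\|\rho)\le D(\rho'\|\nu)-D(\rho\|\nu).\tag{7}$$

Let $\epsilon_k=2^{1-k}$, and write $\mathcal B$ for closed $\Delta$-balls in the simplex, which are convex. For each $\rho$ and all integers $k,t\ge1$, fix a $2^{-k}$-net $\mathcal N(\rho,k,t)$ of $\{D(\cdot\|\rho)\le t4^{-k}\}$ with at most $e^{520T^2t}$ points.

Given $\mathbf q\in\Omega_A$, let $D_k$ be the minimum of $D(\cdot\|\nu)$ on $\mathcal B(\mathbf q,\epsilon_k)$, for $k\in\mathbb Z$. This sequence is nondecreasing and lies in $[0,A]$. We construct points $\mathbf c_k$ with $\Delta(\mathbf c_k,\mathbf q)\le\epsilon_k$, beginning with $\mathbf c_0=\nu$.

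At step $k$, let $\rho$ and $\rho'$ minimize $D(\cdot\|\nu)$ on $\mathcal B(\mathbf c_{k-1},2\epsilon_{k-1})$ and $\mathcal B(\mathbf q,\epsilon_{k+1})$, respectively. Since

$$\mathcal B(\mathbf q,\epsilon_{k+1})\subset\mathcal B(\mathbf c_{k-1},2\epsilon_{k-1})\subset\mathcal B(\mathbf q,\epsilon_{k-3}),$$

inequality (7) gives $D(\rho'\|\rho)\le D_{k+1}-D_{k-3}$. Set $t_k=\lfloor4^k(D_{k+1}-D_{k-3})\rfloor+1$, and choose $\mathbf c_k\in\mathcal N(\rho,k,t_k)$ within $2^{-k}$ of $\rho'$. Then $\Delta(\mathbf c_k,\mathbf q)\le\epsilon_k$, as required. With $s_k=t_1+\dots+t_k$, telescoping yields

$$\sum_{k\ge1}4^{-k}s_k=\frac43\sum_{k\ge1}4^{-k}t_k\le\frac43\Big(4A+\frac13\Big)\le6A.\tag{8}$$

The center $\rho$ depends only on $k$ and $\mathbf c_{k-1}$, and an integer $s$ has $2^{s-1}$ compositions. As $\mathbf q$ and $k$ vary, there are therefore at most $2^{s-1}e^{520T^2s}$ sequences $(t_1,\mathbf c_1,\dots,t_k,\mathbf c_k)$ with $s_k=s$.

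Apply (6) to the last step of each such sequence, with $u=522T^2s+v$ and $v\ge0$. The total failure probability is at most $e^{-v}$. Since $\Delta(\mathbf c_k,\mathbf c_{k-1})\le6\cdot2^{-k}$, outside this event every $\mathbf q\in\Omega_A$ and $m\ge1$ satisfy

$$\begin{aligned}Z(\mathbf q)-Z(\nu)&\le2^{1-m}+6\sum_{k=1}^m2^{-k}\sqrt{\frac{2(522T^2s_k+v)}n}\\&\le2^{1-m}+CT\sqrt{\frac{Am}n}+C\sqrt{\frac vn}.\end{aligned}$$

The last step uses (8) and the Cauchy–Schwarz inequality. Choose $m=\lceil\log(en/A)\rceil$, so that $2^{-m}\le\sqrt{A/n}$, and integrate the tail bound. Since $\mathbf E_\sigma Z(\nu)=0$ and $G_n\le2\mathbf E\sup_{\Omega_A}Z$, the theorem follows. □

## Appendix B. Proof of Theorem 15

The space $\ell_\infty^K$ has $d(\ell_\infty^K)=\sqrt K$ and type 2 constant at most $C\sqrt{\log(2K)}$. The upper bound thus follows from Lemma 3 and Theorem 13.

For the lower bound, set

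$$r=\min\big\{K,\ 1+\lfloor\tfrac12\log_4(n/A)\rfloor\big\},\qquad s=\lfloor K/r\rfloor.$$

For $k\in[r]$ put $m_k=\lfloor A\rfloor4^{k-1}$ and $\epsilon_k=2^{1-k}/\sqrt r$. The assumption on $n$ ensures that $n/m_k\ge\log(2s)$.

Let $X$ be uniform on $\prod_k[m_k]$. Independently, let $Y=(Y^1,\dots,Y^r)$ be uniform on $(\{-1,1\}^s)^r$. Index the hypotheses by arrays $\omega_{k,b}\in\{-1,1\}^s$, with $b\in[m_k]$, and use the uniform prior. Set $h_\omega(x)=(\omega_{1,x_1},\dots,\omega_{r,x_r})$, padded with zeros to length $K$.

For any choice of $z_{k,b}\in\{\pm e_1,\dots,\pm e_s\}$, consider the posterior with density $\prod_{k,b}(1+\epsilon_k\langle z_{k,b},\omega_{k,b}\rangle)$. Using $(1+u)\log(1+u)\le u+u^2$, we find

$$D(\mathbf q\|\nu)\le\sum_km_k\epsilon_k^2\le A,\qquad f_q(x)=(\epsilon_kz_{k,x_k})_{k\le r}.$$

Two vectors of this form that first differ in block $k$ have $\ell_\infty$ distance at least $\epsilon_k$ and $\ell_1$ distance at most $4\epsilon_k$. Hence $u\mapsto-\frac14\langle y,u\rangle$ is 1-Lipschitz on the set of these vectors. Take a 1-Lipschitz extension as the loss. The posteriors above have true loss zero, and optimizing over the $z_{k,b}$ gives

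$$G_n(P,A)\ge\frac1{4n}\sum_{k=1}^r\epsilon_k\sum_{b=1}^{m_k}\mathbf E\Big\|\sum_{i:X_{i,k}=b}Y_i^k\Big\|_\infty.$$

By the Paley–Zygmund inequality, each innermost sum has at least $n/(2m_k)$ terms with probability at least $1/10$. The standard estimate for maxima of independent binomial variables,

$$\mathbf E\max_{a\le s}\Big|\sum_{i\le N}\sigma_{ia}\Big|\ge c\min\big\{N,\sqrt{N\log(2s)}\big\},$$

therefore yields

$$G_n(P,A)\ge c\sum_{k=1}^r\epsilon_k\sqrt{\frac{m_k\log(2s)}n}=c\sqrt{\frac{r\lfloor A\rfloor\log(2s)}n}.$$

Finally, $r$ is comparable to $\min\{K,\lambda\}$ and $2s\ge\max\{2,K/r\}$. Thus $r\log(2s)\ge c\lambda\log(1+K/\lambda)$, which proves the claim. □
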